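# The exact range of the Lebesgue constants of the greedy algorithm for biorthogonal systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a bounded biorthogonal system in a real Banach space, Oswald showed that the Lebesgue constant $\delta(m)$ of the greedy algorithm has the order of $\max(A(m),B(m))$, where $A$ measures conditionality and $B$ the lack of democracy. We prove that
$$\max(A/2,B)\le\delta\le 1+A+B+\min(A,B).$$
Both bounds are optimal for every pair $A,B\ge1$: for all large $m$, each value strictly between them is attained by some monotone basis. We also find all possible pairs of growth orders of $A$ and $B$. Finally, no $m$-term method has a Lebesgue constant below $(\delta(m)-1)/4$ if it has to work for every renumbering and every choice of signs of the system.

## 1 Introduction

Let $X$ be a real, infinite-dimensional Banach space. By a *system* in $X$ we mean a sequence $\Phi=\{\phi_k,\ k\in\mathbb N\}$ of unit vectors with dense span which has biorthogonal functionals $\psi_k$ with $M_\Psi:=\sup_k\|\psi_k\|<\infty$. Put $\hat f_k=\psi_k(f)$. For a finite set $\Lambda\subset\mathbb N$ and signs $\epsilon_k=\pm1$, let
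$$V_\Lambda=\operatorname{span}\{\phi_k,\ k\in\Lambda\},\qquad S_\Lambda f=\sum_{k\in\Lambda}\hat f_k\phi_k,\qquad \mathbf 1_{\epsilon,\Lambda}=\sum_{k\in\Lambda}\epsilon_k\phi_k .$$
We write $\mathbf 1_\Lambda$ if all signs are positive. Elements of the spaces $V_\Lambda$ are called *polynomials*, and
$$\sigma_m(f)=\inf\{\|f-p\|:\ p\in V_\Lambda,\ \#\Lambda=m\}$$
is the error of best $m$-term approximation.

A finite set $\Gamma$ is *greedy* for $f$ if $|\hat f_k|\ge|\hat f_l|$ for all $k\in\Gamma$, $l\notin\Gamma$. The *Lebesgue constant* $\delta(m)$ is the least number such that
$$\|f-S_\Gamma f\|\le\delta(m)\,\sigma_m(f) \tag{1}$$
for all $f\in X$ and all greedy sets $\Gamma$ of cardinality $m$. By a small perturbation of $f$, any fixed rule for breaking ties leads to the same number.

Konyagin and Temlyakov [8] proved that a basis has bounded $\delta(m)$ exactly when it is unconditional and democratic; see Wojtaszczyk [10] for general systems. Oswald [9] made this quantitative. His parameters can be written as
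$$A(m)=\sup\Big\{\Big\|\sum_{k\in\Lambda}\epsilon_k\hat g_k\phi_k\Big\|:\ \|g\|\le1,\ \#\Lambda\le m\Big\},$$
$$B(m)=\sup\Big\{\min_{k\in\Lambda''}|\hat g_k|\cdot\|\mathbf 1_{\epsilon,\Lambda'}\|:\ \|g\|\le1,\ \Lambda'\cap\Lambda''=\emptyset,\ 1\le\#\Lambda'=\#\Lambda''\le m\Big\},$$
where the signs are arbitrary. We also use
$$U(m)=\sup_{\#\Lambda\le m}\|S_\Lambda\|,\qquad K(m)=\sup_{\#\Lambda\le m}\|\mathrm{Id}-S_\Lambda\| .$$
Theorem 1 of [9] and its proof give
$$\tfrac18\max(A(m),B(m))\le\delta(m)\le1+2A(m)+B(m). \tag{2}$$

Later work has mainly sought more convenient parameters. Garrigós, Hernández and Oikhberg [7] showed that the usual democracy constants suffice for quasi-greedy bases, and that $\delta(m)\ge K(m)$. Berná, Blasco and Garrigós [3] gave explicit bounds for general systems, with $K(2m)$ times a symmetry constant or $K(2m)$ plus a product of two further constants. Bounds from Lorentz space embeddings are in [4].

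The closest result is due to Albiac, Ansorena and Berná [1], and is continued in [2]. They proved $\delta(m)\asymp\max(U(m),\lambda_m)$, also in quasi-Banach spaces, where $\lambda_m\ge B(m)$ is defined like $B(m)$ without disjointness. In Banach spaces their proof gives $\delta(m)\le K(2m)+\lambda_m$. Equality in the upper bound of (2) is known for certain systems with $A=B$, such as the Haar system in $L_1$ and $L_\infty$ [9] and the summing basis [3].

To our knowledge, it has not been determined which values $\delta(m)$ can take for given $A(m)$ and $B(m)$. We settle this, apart from the attainment of the endpoints, by showing that the optimal form of (2) is
$$\max\Big(\frac{A(m)}2,B(m)\Big)\le\delta(m)\le1+A(m)+B(m)+\min(A(m),B(m)). \tag{3}$$

Section 2 contains the proof of (3). It yields an asymptotic equality for $\delta(m)$ whenever one of $U(m)$, $B(m)$ is of smaller order than the other. There we also extend the lower estimate from the greedy algorithm to all $m$-term methods, with the error measured for the worst renumbering and choice of signs.

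In Section 3 we construct bases which fill the interior of the region (3). A single basis shows that the best asymptotic constants in $\delta\asymp\max(A,B)$ are $1/2$ and $3$. We finish by describing all possible joint growth orders of $A$ and $B$.

## 2 General Estimates

Set
$$d_-(a,b)=\max(a/2,b),\qquad d_+(a,b)=1+a+b+\min(a,b).$$

**Theorem 1** *(a) For every system and every $m\ge1$,*
$$\max(K(m),B(m))\le\delta(m)\le K(m)+B(m)+\min(U(m),B(m)). \tag{4}$$
*In particular, $d_-(A(m),B(m))\le\delta(m)\le d_+(A(m),B(m))$.*

*(b) Let $a,b\ge1$ and $d_-(a,b)<d<d_+(a,b)$. For every sufficiently large $m$ there is a Banach space with a normalized monotone Schauder basis for which*
$$A(m)=a,\qquad B(m)=b,\qquad\delta(m)=d .$$

We always have $A(m),B(m)\ge1$. Hence the closure of the set of triples $(A(m),B(m),\delta(m))$, taken over all systems and all $m$, is exactly
$$\{(a,b,d):\ a,b\ge1,\ d_-(a,b)\le d\le d_+(a,b)\}.$$
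Part (b) is proved in Section 3.

We begin with three elementary facts. First, polynomials $g$ suffice in the definitions of $A$, $B$, $U$ and $K$. Second, the identity $S_{\Lambda'}-S_{\Lambda''}=(\mathrm{Id}-S_{\Lambda''})-(\mathrm{Id}-S_{\Lambda'})$ and the triangle inequality give
$$U(m)\le A(m)\le2K(m),\qquad|K(m)-U(m)|\le1. \tag{5}$$
Third, if $\Lambda'\cap\Lambda''=\emptyset$ and $\#\Lambda'\le\min(m,\#\Lambda'')$, then
$$q\in V_{\Lambda'},\quad\max_k|\hat q_k|\le t\le\min_{k\in\Lambda''}|\hat g_k|\quad\Longrightarrow\quad\|q\|\le B(m)\|g\|, \tag{6}$$
because $q$ is a convex combination of the vectors $t\mathbf 1_{\epsilon,\Lambda'}$.

The next lemma couples the two parameters. The splitting in its proof is akin to the one behind the logarithmic bound on $U(m)$ for quasi-greedy bases [5, 7].

**Lemma 2** *For all $m\ge1$,*
$$K(2m)\le K(m)+\min(U(m),B(m)),\qquad A(2m)\le A(m)+\min(A(m),B(m)).$$

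**Proof.** Let $g\in X$ and $\#E\le2m$. Let $E_1$ consist of the $\min(m,\#E)$ indices in $E$ with the largest $|\hat g_k|$, and put $E_2=E\setminus E_1$. Then $\#E_2\le\#E_1\le m$, and (6) gives
$$\Big\|\sum_{k\in E_2}\epsilon_k\hat g_k\phi_k\Big\|\le B(m)\|g\|$$
for all signs. The left side is also at most $A(m)\|g\|$, and at most $U(m)\|g\|$ when all signs are positive. Both claims follow by the triangle inequality.

**Proof of Theorem 1(a).** We start from the usual decomposition [8, 9]. Let $\Gamma$ be greedy for $f$, let $p\in V_\Lambda$ with $\#\Lambda=\#\Gamma=m$, and put $g=f-p$. Split $E=\Lambda\cup\Gamma$ as in Lemma 2. Since $f-S_Ef=g-S_Eg$, we have
$$f-S_\Gamma f=(g-S_{E_1}g)-S_{E_2}g+S_{\Lambda\setminus\Gamma}f. \tag{7}$$
The first two terms have norms at most $K(m)\|g\|$ and $\min(U(m),B(m))\|g\|$, respectively. The sets $\Lambda\setminus\Gamma$ and $\Gamma\setminus\Lambda$ have equal cardinality, and
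$$|\hat f_k|\le|\hat f_l|=|\hat g_l|,\qquad k\in\Lambda\setminus\Gamma,\ l\in\Gamma\setminus\Lambda. \tag{8}$$
By (6), the last term of (7) has norm at most $B(m)\|g\|$. This proves the upper bound.

We recall the argument for $K(m)\le\delta(m)$ from [9, 7]. Let $g$ be a polynomial and $\#\Lambda\le m$. Adding indices outside the support of $g$, we may assume $\#\Lambda=m$. For large $L$, the set $\Lambda$ is greedy for $f=g-S_\Lambda g+L\mathbf 1_\Lambda$, and $\sigma_m(f)\le\|g\|$. Hence $\|g-S_\Lambda g\|\le\delta(m)\|g\|$.

To bound $B(m)$, we use test functions of the type employed in [9, 1]. Let $g$ be a polynomial, let $\Lambda',\Lambda''$ be disjoint sets of cardinality $r\le m$, and assume $t=\min_{k\in\Lambda''}|\hat g_k|>0$. We may suppose that $\Lambda''$ carries the $r$ largest values $|\hat g_k|$, $k\notin\Lambda'$, since this can only increase $t$. Choose a set $W$ of $m-r$ indices outside $\Lambda'$ and the support of $g$, and put
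$$f_\pm=g-S_{\Lambda'}g\pm t\mathbf 1_{\epsilon,\Lambda'}+t\mathbf 1_W .$$
The set $\Gamma=\Lambda''\cup W$ is greedy for both functions, and $f_\pm-g\in V_{\Lambda'\cup W}$. Therefore
$$2t\|\mathbf 1_{\epsilon,\Lambda'}\|=\|(f_+-S_\Gamma f_+)-(f_--S_\Gamma f_-)\|\le2\delta(m)\|g\| .$$
This proves (4). The remaining assertion follows from (5).

Combining (4) and (5), we can replace the order relation in (2) by an estimate with an additive error.

**Corollary 3** *For every system and every $m\ge1$,*
$$-1\le\delta(m)-\max(U(m),B(m))\le1+2\min(U(m),B(m)).$$
*Thus $\delta(m)/U(m)\to1$ if $B(m)=o(U(m))$, and $\delta(m)/B(m)\to1$ if $U(m)=o(B(m))$.*

The second limit can also be read off from the estimates in [9].

We now ask whether another algorithm could avoid the lower bound. Let $c_{00}$ be the space of finitely supported sequences. An *$m$-term method* is any map $T:c_{00}\to c_{00}$ such that $Tc$ always has at most $m$ nonzero entries. No continuity or computability is assumed, and $T$ may be designed for the given $X$ and $\Phi$.

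Consider all systems $\Phi'=\{\epsilon_k\phi_{\pi(k)}\}$, where $\pi$ is a permutation of $\mathbb N$ and $\epsilon_k=\pm1$. They all define the same $\sigma_m$. Write $\Phi'c=\sum_kc_k\phi'_k$, and let $\Delta_T\le\infty$ be the least constant such that
$$\|\Phi'(c-Tc)\|\le\Delta_T\,\sigma_m(\Phi'c)\qquad\text{for all such }\Phi'\text{ and all }c\in c_{00}.$$
If $T$ commutes with permutations and sign changes, this is simply its Lebesgue constant on polynomials with respect to $\Phi$. The greedy algorithm, with any rule for ties, has $\Delta_T\le\delta(m)$.

**Theorem 4** *For every system and every $m$-term method $T$,*
$$\Delta_T\ge\max(K(m),B(m)/2).$$
*Consequently, $\delta(m)\le4\Delta_T+1$.*

**Proof.** Assume $\Delta=\Delta_T<\infty$. Let $J$ be a finite set disjoint from $\operatorname{supp}Tc$, and let $\Phi''$ arise from $\Phi'$ by reversing the signs of $\phi'_k$, $k\in J$. Subtracting the two residuals gives
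$$\Big\|\sum_{k\in J}c_k\phi'_k\Big\|\le\Delta\max(\sigma_m(\Phi'c),\sigma_m(\Phi''c)). \tag{9}$$
Fix a polynomial $g$ and a number $L>M_\Psi\Delta\|g\|$. If $\sigma_m(\Phi c)\le\|g\|$, then $|c_k-(Tc)_k|<L$ for all $k$. In that case every index with $c_k=L$ lies in $\operatorname{supp}Tc$.

Let $\#\Lambda=m$ and $h=g-S_\Lambda g$, and define $c$ by $\Phi c=h+L\mathbf 1_\Lambda$. Then $\operatorname{supp}Tc=\Lambda$. Both functions $\pm h+L\mathbf 1_\Lambda$ have $\sigma_m\le\|g\|$. Applying (9) with $J$ the support of $h$ gives $\|h\|\le\Delta\|g\|$. Smaller sets $\Lambda$ can be enlarged as before, so $K(m)\le\Delta$.

Next, let $\Lambda'=\{i_1,\dots,i_r\}$ and $\Lambda''=\{j_1,\dots,j_r\}$ be disjoint, with $r\le m$ and $t=\min_{k\in\Lambda''}|\hat g_k|>0$. Take $W$ as in the preceding proof, and define $c$ by
$$\Phi c=g-S_{\Lambda'}g+\sum_{s=1}^r\hat g_{j_s}\phi_{i_s}+L\mathbf 1_W .$$
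Thus $c_{i_s}=c_{j_s}=\hat g_{j_s}$. The support of $Tc$ contains $W$, so it contains at most $r$ elements of $\Lambda'\cup\Lambda''$. Hence at least $n=\lceil r/2\rceil$ of the pairs $\{i_s,j_s\}$ have a member outside that support. Form $J$ by taking one such member from each of $n$ pairs.

Let $Q\subset\Lambda'$ be any set of cardinality $n$. Define a permutation $\pi$ as follows. From the $s$-th pair, send a member not in $J$ to $j_s$. Map the other $r$ members of the pairs onto $\Lambda'$ so that $\pi(J)=Q$, and fix all remaining indices.

Take $\phi'_k=\epsilon_k\phi_{\pi(k)}$, with arbitrary signs on $J$ and positive signs elsewhere. Then $\Phi'c-g\in V_{\Lambda'\cup W}$, and (9) yields
$$\Big\|\sum_{k\in J}\epsilon_kc_k\phi_{\pi(k)}\Big\|\le\Delta\|g\| .$$
Since $|c_k|\ge t$ on $J$, convexity gives $t\|\mathbf 1_{\epsilon,Q}\|\le\Delta\|g\|$ for all signs. Averaging over $Q$, we obtain
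$$\frac nr\,t\,\|\mathbf 1_{\epsilon,\Lambda'}\|\le\Delta\|g\| .$$
Thus $B(m)\le2\Delta$. Finally, (4) and (5) give $\delta(m)\le2K(m)+1+B(m)\le4\Delta+1$.

**Remark 1.** An algorithm can therefore beat the greedy algorithm by more than an absolute factor only if it uses the numbering or the signs of the system. We do not claim that the factor $4$ is optimal. Remark 3 of [9] gives a lower bound of a different kind, for rescaled partial sums of the Haar system with its fixed numbering.

## 3 Extremal Bases

Our examples are completions of $c_{00}$, with the unit vectors $e_k$ as the system. They combine two known devices. Weighted partial sums create conditionality, as in the example of Konyagin and Temlyakov [8]. A Marcinkiewicz norm keeps the Lebesgue constant small, as in the renorming of Dilworth, Kutzarova, Odell, Schlumprecht and Zsák [6].

Call a seminorm on $c_{00}$ *monotone* if it is not increased by any $S_{\{1,\dots,n\}}$. All our norms are monotone, dominate $\|\cdot\|_{\ell_\infty}$, and equal $1$ on each $e_k$. So $\{e_k\}$ is a normalized monotone basis of the completion, and all constants can be computed on $c_{00}$.

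Write $xy$ for the coordinatewise product, and put
$$|x|_r=\max_{\#\Lambda=r}\sum_{k\in\Lambda}|x_k|,\qquad\mu(x)=\max_r\frac{|x|_r}{\sqrt r},\qquad s(x)=\max_n\Big|\sum_{k\le n}x_k\Big| .$$

For fixed $m$, write $q\prec x$ if there are $l\le m$ and $t\ge0$ with the following property: $q$ has at most $l$ nonzero entries, all of modulus at most $t$, and $x$ has $l$ entries of modulus at least $t$. In that case
$$\mu(q)\le\mu(x),\qquad\|q\|_{\ell_1}=|q|_m\le|x|_m,\qquad\|vq\|_{\ell_1}\le t\sqrt l\,\mu(v)\le\mu(v)\mu(x) \tag{10}$$
for every $v\in c_{00}$. The last two polynomials in (7) are both $\prec g$. Also, (8) implies
$$|f-S_\Gamma f|_r\le|g|_r\qquad\text{for all }r. \tag{11}$$

We need one more observation:

$(*)$ For $\kappa\ge0$ and $\varepsilon>0$ there is a nonnegative $z\in c_{00}$ with $\sum_kz_k^2=\kappa$ and $\mu(z)\le\varepsilon$.

Indeed, the sequence $(k^{-1/2})_{k\le n}$ has $\mu\le2$, and its $\ell_2$-norm tends to infinity with $n$.

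Theorem 1(b) is the case $N=\mu$, $C=\eta=1$ of the following lemma.

**Lemma 5** *Let $N$ be a monotone norm on $c_{00}$ with $N(e_k)=1$ for all $k$ and $\mu\le N\le C\mu$. Let $a,b\ge C$, $d_-(a,b)<d<d_+(a,b)$ and $0<\eta\le1$. For every sufficiently large $m$ there is a monotone seminorm $P$, bounded by $\eta\|\cdot\|_{\ell_1}$ and by a multiple of $\mu$, such that the norm $\max(N,P)$ has*
$$A(m)=a,\qquad B(m)=b,\qquad\delta(m)=d .$$

**Proof.** Put $d_\pm=d_\pm(a,b)$ and $c=\min(a,b)$. Fix $0<\varepsilon\le\min(\eta,1/(2C))$ so small that
$$d_-+2\varepsilon<d<\frac{d_+}{(1+\varepsilon)(1+2\varepsilon)} . \tag{12}$$
By $(*)$, choose nonnegative $v,z\in c_{00}$ with
$$\sum v_k^2=a,\qquad\sum z_k^2=a-c,\qquad\mu(v),\mu(z)\le\varepsilon .$$
By repeating entries, we can arrange that $v_{2j-1}=v_{2j}$ for all $j$. Regard $z$ as a vector of some length $n$. These choices do not depend on $m$, which from now on is assumed to be large.

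Put $r=m-n$, $\rho=m^{-1/4}$ and $\tau=m^{-3/4}$, so that $\rho\tau m=1$. Again by $(*)$, choose $z'\ge0$ with
$$\sum(z'_k)^2=1+a-c+2cr/m,\qquad\mu(z')\le1/m .$$
Take pairwise disjoint finite sets $F,H,\Lambda',\Lambda'',Z$ outside the support of $v$, with $\#F=m$, $\#H=n$ and $\#\Lambda'=\#\Lambda''=r$. Define $w$ and $u$ by the following table, and by zero elsewhere:
$$\begin{array}{c|cccc} & H&\Lambda'&\Lambda''&Z\\ \hline w& z& b\rho& c\rho& z'\\ u& z& c\tau/b&\tau&-z'\end{array}$$
The products $w_ku_k$ have sum $-1$ and modulus at most $1$. Outside $H$ their modulus is at most $c/m$.

We order the columns $(w_k,u_k)$ so that $s(wu)\le1$. To do so, take a negative product whenever the running sum is nonnegative; one is available because the total is $-1$. Otherwise take a nonnegative product, as long as one is left. Once none is left, the sum decreases to $-1$. Thus
$$s(wu)\le1,\qquad|wu|_m\le(a-c)+c=a. \tag{13}$$

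Define
$$P'(x)=\max\Big\{s(vx),\ \frac{\|vx\|_{\ell_1}}a,\ \frac1{d_-}\max_{J}\Big|\sum_{k\in J}v_kx_k\Big|\Big\},\qquad P''(x)=\max\Big\{s(wx),\ \frac{|wx|_m}a\Big\},$$
where $J$ runs over all finite sets. For $0\le\theta\le\theta_1:=(1+2\varepsilon)^{-1}$, put
$$P_\theta(x)=\max\{\rho|x|_m,\ b\rho\|S_Fx\|_{\ell_1},\ P'(x),\ \theta P''(x)\},\qquad\|x\|_\theta=\max(N(x),P_\theta(x)).$$
Since $a,d_-\ge1$, we have $P'(x)\le\|vx\|_{\ell_1}$ and $P''(x)\le\|wx\|_{\ell_1}$. Hence, for large $m$, each $P_\theta$ is a monotone seminorm bounded by $\eta\|\cdot\|_{\ell_1}$ and by a multiple of $\mu$.

*Step 1: $A(m)=a$ for every $\theta$.* Let $x'=\sum_{k\in\Lambda}\epsilon_kx_ke_k$ with $\#\Lambda\le m$. Then
$$N(x')\le C\mu(x)\le aN(x),\qquad P'(x')\le\|vx\|_{\ell_1}\le aP'(x),\qquad P''(x')\le|wx|_m\le aP''(x).$$
The first two entries of $P_\theta$ do not increase when $x$ is replaced by $x'$. So $A(m)\le a$.

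For the converse, let $y_k=(-1)^kv_k$. Then $N(y)\le C\varepsilon\le1$, $\rho|y|_m\le\rho\|v\|_{\ell_1}\le1$, and $S_Fy=wy=0$. The three entries of $P'(y)$ are $\max_kv_k^2$, $1$ and $a/(2d_-)$. Hence $\|y\|_\theta=1$. The vector $v$ arises from $y$ by sign changes, has at most $m$ nonzero entries, and satisfies $\|v\|_\theta\ge s(v^2)=a$.

*Step 2: $B(m)=b$ for every $\theta$.* Let $q\prec x$. By (10), each of $N(q)$, $\rho|q|_m$, $b\rho\|S_Fq\|_{\ell_1}$ and $P'(q)$ is at most $b\|x\|_\theta$. Splitting $w$ according to the table, we also get
$$P''(q)\le\|wq\|_{\ell_1}\le b\rho|x|_m+(\varepsilon+1/m)\mu(x)\le(b+2\varepsilon)\|x\|_\theta .$$
Since $\theta(b+2\varepsilon)\le b$, it follows that $B(m)\le b$.

Let $F'$ be a set of $m$ indices outside $F$ and the supports of $v$ and $w$. Then $\|\mathbf 1_{F'}\|_\theta=\rho m$, because $C\sqrt m\le m^{3/4}$. On the other hand, $\|\mathbf 1_F\|_\theta\ge b\rho m$. So $B(m)=b$.

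*Step 3: $\delta(m)<d$ for $\theta=0$.* Use the notation of (7), and put $R=f-S_\Gamma f$. By (11), each of $N(R)$, $\rho|R|_m$ and $b\rho\|S_FR\|_{\ell_1}$ is at most $b\|g\|_0\le d_-\|g\|_0$.

Deleting coordinates does not increase the last two entries of $P'$. Moreover, $s(v(g-S_{E_1}g))$ is at most $d_-$ times the third entry of $P'(g)$. Thus $P'(g-S_{E_1}g)\le d_-P'(g)$. Now (7) and (10) give
$$P'(R)\le d_-P'(g)+2\varepsilon\mu(g).$$
Hence $\delta(m)\le d_-+2\varepsilon<d$.

*Step 4: $\delta(m)>d$ for $\theta=\theta_1$.* We have
$$\mu(u)\le\varepsilon+\tau\sqrt{2m}+1/m\le2\varepsilon,\qquad\rho|u|_m\le\rho\|z\|_{\ell_1}+1\le1+\varepsilon .$$
Together with (13) and $S_Fu=vu=0$, this shows that $\|u\|_{\theta_1}\le1+\varepsilon$.

Let $f$ be equal to $\tau$ on $H\cup\Lambda''$, to $-\tau$ on $\Lambda'$, to $-z'$ on $Z$, and to zero elsewhere. Then $f-u\in V_{H\cup\Lambda'}$, so $\sigma_m(f)\le1+\varepsilon$. The set $\Gamma=H\cup\Lambda''$ has cardinality $m$ and is greedy for $f$. Furthermore,
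$$P''(f-S_\Gamma f)\ge\Big|\sum_{k\in\Lambda'\cup Z}w_kf_k\Big|=\frac{br}m+1+a-c+\frac{2cr}m .$$
The right side tends to $d_+$ as $m\to\infty$. By (12), $\delta(m)>d$ for large $m$.

To finish, note that
$$\|x\|_\theta\le(1+|\theta-\theta'|\,\|w\|_{\ell_1})\,\|x\|_{\theta'} .$$
So $\delta(m)$ depends continuously on $\theta$, and it equals $d$ for some $\theta\in(0,\theta_1)$. This proves Lemma 5, and with it Theorem 1.

**Remark 2.** Step 2 does not use disjointness, so these bases also have $\lambda_m=b$. The bound $\delta(m)\le d_+(A(m),\lambda_m)$, which follows from Theorem 1, is therefore optimal as well.

In Theorem 1(b) the basis depends on $m$. Iterating Lemma 5 shows that nothing better holds asymptotically for a fixed basis. Let
$$\mathcal P=\{(\alpha,\beta):\ 0\le\alpha\le2,\ 0\le\beta\le1,\ \alpha+\beta+\min(\alpha,\beta)\ge1\}.$$
This is the pentagon with vertices $(\frac13,\frac13)$, $(1,0)$, $(2,0)$, $(2,1)$ and $(0,1)$.

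**Theorem 6** *For every system with $\delta(m)\to\infty$, all cluster points of the sequence*
$$\big(A(m)/\delta(m),\ B(m)/\delta(m)\big)$$
*lie in $\mathcal P$. There is a normalized monotone basis with $\delta(m)\to\infty$ whose set of cluster points is all of $\mathcal P$. For this basis,*
$$\liminf_{m\to\infty}\frac{\delta(m)}{\max(A(m),B(m))}=\frac12,\qquad\limsup_{m\to\infty}\frac{\delta(m)}{\max(A(m),B(m))}=3 .$$

**Proof.** The first assertion follows from (3). For the second, choose interior points $(\alpha_i,\beta_i)$ of $\mathcal P$ which cluster at every point of $\mathcal P$. Starting from $N_0=\mu$, we construct norms $N_i=\max(N_{i-1},P_i)$, integers $m_1<m_2<\dots$, and finite sets $\mathcal W_i\subset c_{00}$.

At stage $i$ we have $N_{i-1}\le C\mu$ for some $C\ge1$. Choose $d_i$ so large that $a_i=\alpha_id_i$ and $b_i=\beta_id_i$ are at least $C+i$. Then $d_-(a_i,b_i)<d_i<d_+(a_i,b_i)$. Choose $0<\eta_i\le1$ such that, for all $j<i$,
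$$3m_j\eta_i\le1,\qquad\eta_i\|x\|_{\ell_1}\le\mu(x)\quad(x\in\mathcal W_j).$$
Lemma 5 provides $m_i$ and $P_i$ for which $N_i$ has the triple $(a_i,b_i,d_i)$ at $m_i$. Let $\mathcal W_i$ consist of three vectors $g$ which realize $A(m_i)$, $B(m_i)$ and $\delta(m_i)$ for $N_i$ up to an additive error of $1$. In the case of $\delta$, we mean $g=f-p$ as in (7).

Put $\|x\|=\sup_iN_i(x)\le\|x\|_{\ell_1}$. This norm dominates $N_i$ and agrees with it on $\mathcal W_i$. Hence its three constants at $m_i$ are at least $a_i-1$, $b_i-1$ and $d_i-1$.

If $j>i$ and $q$ has at most $m_i$ nonzero entries, then $P_j(q)\le\frac13\|q\|_{\ell_\infty}$. So $A(m_i)\le a_i$ and $B(m_i)\le b_i$. By (7) and (8) with $m=m_i$, we also have
$$P_j(f-S_\Gamma f)\le P_j(g)+\|g\|_{\ell_\infty}\le2\|g\|\le d_i\|g\| .$$
Thus $\delta(m_i)\le d_i$. Since $B$ is nondecreasing and unbounded, $\delta(m)\to\infty$, and every point of $\mathcal P$ is a cluster point. Finally, $\max(\alpha,\beta)$ ranges over $[\frac13,2]$ on $\mathcal P$.

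It remains to consider the sequences $A$ and $B$ as a whole. Although their values at a single large $m$ can be prescribed freely, Lemma 2 links their growth. The last theorem shows that, up to constant factors, this link and subadditivity are the only restrictions.

**Theorem 7** *For positive sequences $(a_m)$ and $(b_m)$, the following are equivalent.*

*(i) Some system has $A(m)\asymp a_m$ and $B(m)\asymp b_m$.*

*(ii) Some normalized monotone basis has $A(m)\asymp a_m$ and $B(m)\asymp b_m$.*

*(iii) There are sequences $(\beta_j)$ and $(c_j)$ with $\beta_1=c_1=1$, where $\beta_j$ is nondecreasing, $\beta_j/j$ and $c_j$ are nonincreasing, and $0\le c_j\le\beta_j/j$, such that*
$$b_m\asymp\beta_m,\qquad a_m\asymp c_1+\dots+c_m .$$

**Proof.** Clearly (ii) implies (i).

Assume (i). The sequences $A$ and $B$ are nondecreasing, and splitting the index sets shows that they are subadditive. Also, $A(1)=B(1)=M_\Psi$. Put
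$$\beta_j=j\sup_{n\ge j}\frac{B(n)}n .$$
Then $\beta_1=M_\Psi$, $B(j)\le\beta_j\le2B(j)$, and $\beta_j/j$ is nonincreasing. Moreover, $\beta_j\le\max(B(j),\beta_{j+1})=\beta_{j+1}$.

By Lemma 2, the differences $D_k=A(2^{k+1})-A(2^k)$ satisfy $0\le D_k\le\min(A(2^k),B(2^k))$. Define
$$c_1=M_\Psi,\qquad c_j=\gamma_k:=\sup_{l\ge k}2^{-l}D_l\quad(2^{k-1}<j\le2^k,\ k\ge1).$$
Then $c_j\le\beta_j/j$, and $c_j$ is nonincreasing. For $1\le k\le n$,
$$2^{-k}D_k\le\gamma_k\le\sum_{l=k}^{n-1}2^{-l}D_l+2^{-n}A(2^n).$$
Multiply by $2^{k-1}$ and sum over $k$. Using $M_\Psi\le A(2)\le2M_\Psi$, we find
$$\tfrac12A(2^{n+1})\le\sum_{j\le2^n}c_j\le2A(2^n).$$
By monotonicity and subadditivity, $A(m)\asymp\sum_{j\le m}c_j$ for all $m$. Dividing $\beta_j$ and $c_j$ by $M_\Psi$ gives (iii).

Assume (iii), and put $\alpha_m=\sum_{j\le m}c_j$ and $u_j=(\beta_j/j)^{1/2}$. Then $u_1=1$, $u_j$ is nonincreasing, $ju_j$ is nondecreasing, and
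$$\sum_{j\le r}u_j\le2\sqrt{r\beta_r}=2ru_r .$$
Let $w_{2j}=c_j/u_j\le u_j$ and $w_{2j-1}=0$. Define
$$\|x\|=\max\Big\{\sup_r\frac{|x|_r}{ru_r},\ \ \sum_ju_j|x_{2j-1}|,\ \ \sup_r\frac{|wx|_r}{\alpha_r},\ \ s(wx)\Big\}.$$
This norm is monotone, dominates $\|\cdot\|_{\ell_\infty}$, and equals $1$ on each $e_k$.

Let $x'=\sum_{k\in\Lambda}\epsilon_kx_ke_k$ with $\#\Lambda\le m$. The first three entries do not increase when $x$ is replaced by $x'$, and $s(wx')\le|wx|_m\le\alpha_m\|x\|$. So $A(m)\le\alpha_m$.

A vector with $r$ entries of modulus at least $1$ has norm at least $1/u_r$. For $\#\Lambda=r$ we have $\|\mathbf 1_{\epsilon,\Lambda}\|\le\max(1/u_r,2ru_r)$. Hence $B(m)\le2\beta_m$.

For the lower bounds, take $y=\sum_{j\le m}(-1)^ju_je_{2j}$. Since $c_j$ is nonincreasing, $|wy|_r\le\alpha_r$ and $s(wy)\le1$. Thus $\|y\|\le2$. Making all signs of $y$ positive gives a vector of norm at least $\alpha_m$, so $A(m)\ge\alpha_m/2$.

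Finally, $y$ has $m$ even-indexed entries of modulus at least $u_m$, while $\|\sum_{j\le m}e_{2j-1}\|\ge mu_m$. Therefore $B(m)\ge mu_m^2/2=\beta_m/2$. This proves (ii).

**Remark 3.** Let $(\beta_m)$ be as in (iii). By Theorems 1 and 7, every system with $B(m)\asymp\beta_m$ satisfies
$$\beta_m\lesssim\delta(m)\lesssim\sum_{j\le m}\frac{\beta_j}j .$$
Upper bounds of a similar form come from the embedding method of [4]. Theorem 7 shows that both ends are attained for every such sequence $(\beta_m)$: take $c_j=0$ for $j\ge2$, or $c_j=\beta_j/j$.
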